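# THE LARGEST FRACTION OF ONE-FAST-ONE-SLOW STARTING POINTS FOR THE REDUCED HESSIAN METHOD ON ANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

We ask from how many starting points the reduced Hessian method can be only linear on alternate iterations. The problem and the reduced Hessian approximation are real analytic, the approximation is exact at a regular minimizer, and starting points are counted by volume in small balls, with a logarithmic average over the radii. If the scaled cross term of the Hessian has rank one and norm $\sigma$, the supremum of this fraction is $(2/\pi)\arctan 2\sigma$. For any rank it is $\operatorname{erf}\rho+o(1)$ as $\sigma\to0$, uniformly in the dimension, where $\rho$ is an explicit quantity comparable to the squared Schatten 4-norm of that term. Cubic examples approach both values.

*Key words:* Constrained Optimization, Reduced Hessian, Q-superlinear Convergence, Logarithmic Capacity.

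## 1. Introduction

Let $x^*$ be a local solution of the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, are real analytic near $x^*$. Write $g=\nabla f$ and $A=\nabla c^{\rm T}$, and suppose that $A(x^*)$ has rank $m$. Let the columns of $Y(x)$ and $Z(x)$ be orthonormal bases of the range of $A(x)$ and of its orthogonal complement. Let $W^*$ be the Hessian of the Lagrangian at $x^*$, and suppose that $H=Z^{\rm T}(x^*)W^*Z(x^*)$ is positive definite.

The reduced Hessian method takes $x_{k+1}=x_k+p_k$, where

$$B_kZ^{\rm T}(x_k)p_k=-Z^{\rm T}(x_k)g(x_k),\qquad A^{\rm T}(x_k)p_k=-c(x_k). \tag{1.2}$$

We assume throughout that $B_k=B(x_k)$, that $B$ and $Z$ are real analytic, and that $B(x^*)=H$. This allows both $B_k\equiv H$ and the reduced Hessian at $x_k$ formed with least squares multipliers.

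Choose coordinates $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$ in which $x^*=0$ and $[Y(x^*),Z(x^*)]=I$. Then $x_{k+1}=\phi(x_k)$ for an analytic map $\phi$, and by [14, Section 3]

$$D\phi(0)=N=\begin{bmatrix}0&0\\ \Gamma&0\end{bmatrix},\qquad \Gamma=-H^{-1}Z^{\rm T}(x^*)W^*Y(x^*). \tag{1.3}$$

We call $\Gamma$ the cross term. Since $N^2=0$, we have $\|x_{k+2}\|=O(\|x_k\|^2)$, all vector norms being Euclidean. This is a case of the 2-step Q-superlinear convergence established by Powell [11] and by Nocedal and Overton [9].

Yuan [14] and Byrd [2] gave examples in which every other step is only linear. Later work recovers 1-step superlinear convergence by means of an extra constraint evaluation (Byrd [3]) or an approximation of the cross term (Biegler, Nocedal and Schmid [1]). Recently Wu, Wang and Hu [13] constructed a related example for stabilized SQP. The constructions in [13] and [14] use starting points on special curves. Yuan, however, also observed the one-fast-one-slow behaviour from 11 of 25 random starting points, and he traced it to $\Gamma\ne0$.

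Our question is how common this behaviour can be made for a given $\Gamma$. We call $x_0$ *slow* if $0\ne x_k\to0$ and $\|x_{k+1}\|/\|x_k\|$ is bounded away from zero either for all even $k$ or for all odd $k$. Let $s(r)$ be the fraction, by volume, of the ball $\|x\|\le r$ that consists of slow points. For a large fixed $t_0$, put

$$\bar s=\limsup_{T\to\infty}\frac1T\int_{t_0}^Ts(e^{-t})\,dt. \tag{1.4}$$

Thus $\bar s=\lim_{r\to0}s(r)$ whenever this limit exists. Let $F(\Gamma)$ be the supremum of $\bar s$ over all $f,c,Z,B$ that satisfy our assumptions and have cross term $\Gamma$.

Since $F(0)=0$, we assume $\Gamma\ne0$. After orthogonal changes of $y$ and $z$, the matrix $\Gamma$ is diagonal, with singular values $\sigma=\sigma_1\ge\sigma_2\ge\cdots$. Define

$$\tau=\frac1n\sum_j\sigma_j^2,\qquad \rho=\|NN^{\rm T}-\tau I\|_{\rm F}=\Big(\sum_j\sigma_j^4-n\tau^2\Big)^{1/2}. \tag{1.5}$$

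The rank of $\Gamma$ is at most $n/2$, so the Cauchy–Schwarz inequality gives

$$\tfrac12\sum_j\sigma_j^4\le\rho^2\le\sum_j\sigma_j^4. \tag{1.6}$$

**Theorem.** *Under the above assumptions the following statements hold.*

(a) *There is a function $\omega$, independent of $m$ and $n$, such that $\omega(\sigma)\to0$ as $\sigma\to0$ and*

$$|F(\Gamma)-\operatorname{erf}\rho|\le\omega(\sigma),\qquad \operatorname{erf}\rho=\frac2{\sqrt\pi}\int_0^\rho e^{-t^2}dt.$$

(b) *If $\Gamma$ has rank one, in particular if $m=1$ or $m=n-1$, then $F(\Gamma)=(2/\pi)\arctan2\sigma$.*

(c) *For every $\Gamma$ we have $1-F(\Gamma)\ge\frac1{16}e^{-512\rho^2}$. Along any sequence of cross terms, of any sizes, $F\to0$ if and only if $\rho\to0$, and $F\to1$ if and only if $\rho\to\infty$.*

Hence Yuan's example can be improved until $\bar s$ is arbitrarily close to one, even with a cross term of arbitrarily small spectral norm, but no analytic example has $\bar s=1$. The worst case is governed by the fourth powers of the singular values. For instance, if $n=2m$ and $\Gamma=\sigma I$, then $\rho=\sigma^2\sqrt{m/2}$, so the transition occurs when $\sigma$ is of order $m^{-1/4}$. We know of no published upper bound on the fraction of slow points.

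The example is given in Section 2, and the matching upper bounds in Sections 3 and 4. Throughout, $\xi$ denotes a standard normal vector in $\mathbb R^n$. The fraction of a centred ball that lies in a cone $\mathcal C$ is then $\Pr(\xi\in\mathcal C)$.

## 2. The example

Let $\eta$ and $\zeta$ be the first components of $y$ and $z$, and let $e_1$ denote the first coordinate vector of either space. We take

$$c(x)=y+h(x)e_1,\qquad f(x)=\tfrac12z^{\rm T}z-z^{\rm T}\Gamma c(x)+\tfrac13\sigma^3\zeta^3,\qquad B_k\equiv I, \tag{2.1}$$

where $h$ is a quadratic form to be chosen. At the origin the multipliers vanish, $H=I$, and the cross term is $\Gamma$. An analytic $Z$ is provided by the Gram–Schmidt process.

We first calculate $x_+=(y_+,z_+)=\phi(x)$. Because $\nabla h(x)^{\rm T}x=2h(x)$, the second equation of (1.2) is $y_+=[h(x)-\nabla h(x)^{\rm T}x_+]e_1$. By (1.3),

$$y_+=q(x)e_1+O(\|x\|^3),\qquad q(x)=h(x)-\nabla h(x)^{\rm T}Nx. \tag{2.2}$$

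Further, $g=(0,\,z-\Gamma c+\sigma^3\zeta^2e_1)-A\Gamma^{\rm T}z$. The first equation of (1.2) therefore says that

$$x_+-x=-(0,\,z-\Gamma c+\sigma^3\zeta^2e_1)+A\lambda$$

for some $\lambda\in\mathbb R^m$, where $A\lambda=(\lambda,0)+\lambda_1\nabla h$. The $y$-part of this equation and (2.2) give $\lambda=-y+O(\|x\|^2)$. Hence

$$z_+=\Gamma y+\sigma[h(x)-\sigma^2\zeta^2]e_1-\eta\nabla_zh(x)+O(\|x\|^3). \tag{2.3}$$

Any quadratic form $q$ can be obtained in (2.2). Indeed, the operator $\mathcal Dh(x)=\nabla h(x)^{\rm T}Nx$ is differentiation along the flow $x+tNx$, so $\mathcal D^3=0$ on quadratic forms, and we may take $h=q+\mathcal Dq+\mathcal D^2q$. We fix $0<b<2$ and choose

$$q(x)=\sigma^2\big(\zeta^2-\tfrac12b^2\sigma^2\eta^2\big)+\hat q(x), \tag{2.4}$$

where the quadratic form $\hat q$ does not involve $\eta$ or $\zeta$. Then $h(Nx)=q(Nx)=\sigma^4\eta^2+\hat q(Nx)$. Applying (2.2) and (2.3) twice, we find

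$$\phi^2(x)=\big(q(Nx)\,e_1,\ \sigma[q(x)+\hat q(Nx)]\,e_1\big)+O(\|x\|^3). \tag{2.5}$$

**Lemma 2.1.** *For this problem $\liminf_{r\to0}s(r)\ge\Pr(\xi\in\mathcal C)$, where $\mathcal C$ is the open cone*

$$\mathcal C=\{x:\ |q(x)+\hat q(Nx)|<b\,|q(Nx)|\}.$$

**Proof.** Put $w(a)=(e_1,\sigma ae_1)$, and let $J$ be the compact set of unit vectors $\pm w(a)/\|w(a)\|$ with $|a|\le b$. At $x=w(a)$ the quotient $[q(x)+\hat q(Nx)]/q(Nx)$ equals $a^2-b^2/2$. Its modulus is at most $b^2/2<b$, so $J\subset\mathcal C$.

Let $J'\subset\mathcal C$ be any compact set of unit vectors that contains a neighbourhood of $J$ in the sphere. On $J'$ both $|q(Nx)|$ and $\|Nx\|$ are bounded away from zero. If $x/\|x\|\in J'$, then (2.5) gives

$$\phi^2(x)=q(Nx)\,[w(a)+O(\|x\|)]$$

for some $|a|<b$. Thus, if also $\|x\|$ is small enough, $\phi^2(x)$ is nonzero, its norm is at most $\|x\|/2$, and its direction is again in $J'$. By induction all even iterates have their directions in $J'$. It follows from (1.3) that $\|x_{2k+1}\|/\|x_{2k}\|$ is bounded away from zero. The lemma follows by letting $J'$ exhaust the directions in $\mathcal C$. ∎

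We use two choices of $\hat q$. The first is $\hat q=0$. Then $\mathcal C$ contains all points with $|\zeta|<b\sigma|\eta|$, and letting $b\to2$ gives

$$F(\Gamma)\ge(2/\pi)\arctan2\sigma\quad\text{for every }\Gamma. \tag{2.6}$$

The second choice uses all the singular values. Define the diagonal matrix

$$M=NN^{\rm T}-\beta I,\qquad \beta=\frac{\sum_j\sigma_j^2+\sum_j\sigma_j^4}{n+\sum_j\sigma_j^2}=\tau+\frac{\rho^2}{n(1+\tau)}.$$

Since $0\le\beta\le\sigma^2$ and $\rho^2\le n\sigma^4$, direct calculation shows that

$$\operatorname{tr}(N^{\rm T}MN)=-\operatorname{tr}M=\frac{\rho^2}{1+\tau},\qquad \|M\|_2\le\sigma^2,\qquad \rho^2\le\|M\|_{\rm F}^2\le(1+\sigma^4)\rho^2.$$

Let $\hat q(x)$ be $x^{\rm T}Mx$ with the terms in $\eta^2$ and $\zeta^2$ deleted. The variable $Q=\xi^{\rm T}M\xi-\operatorname{tr}M$ has mean zero and variance $2\|M\|_{\rm F}^2$, and the variance of $(N\xi)^{\rm T}MN\xi$ is at most $2\sigma^4\|M\|_{\rm F}^2$. Therefore, for bounded $\sigma$,

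$$q(\xi)+\hat q(N\xi)=Q+O(\sigma^2(1+\rho)),\qquad q(N\xi)=\frac{\rho^2}{1+\tau}+O(\sigma^2(1+\rho)). \tag{2.7}$$

Here the errors are measured in root mean square, with constants that do not depend on $m$ or $n$.

Suppose that $\sigma\to0$ and $\rho\to\rho_0\in(0,\infty)$. By Lyapunov's central limit theorem, $Q$ is asymptotically normal with variance $2\rho_0^2$. Hence (2.7) gives $\Pr(\xi\in\mathcal C)\to\operatorname{erf}(b\rho_0/2)$, and letting $b\to2$ we obtain

$$\liminf F(\Gamma)\ge\operatorname{erf}\rho_0\quad\text{if }\sigma\to0,\ \rho\to\rho_0<\infty, \tag{2.8}$$

the case $\rho_0=0$ being trivial.

If instead $\rho\to\infty$ with $\sigma$ bounded, the first expression in (2.7) is of order $\rho$ and the second is of order $\rho^2$, so $\Pr(\xi\in\mathcal C)\to1$. Subsequences with $\sigma\to\infty$ are covered by (2.6). Thus

$$F(\Gamma)\to1\quad\text{if }\rho\to\infty. \tag{2.9}$$

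## 3. A bound for all analytic problems

Let $\mathcal V$ be the class of plurisubharmonic functions $v\not\equiv-\infty$ on $\mathbb C^n$ such that $v(\lambda x)=v(x)+\log|\lambda|$ for all $\lambda\in\mathbb C$. A typical member is $d^{-1}\log\|P\|$, where $P$ is a homogeneous polynomial map of degree $d$. Define

$$\Pi(\Gamma)=\sup_{v\in\mathcal V}\Pr\big(v(\xi)\le v(N\xi)\big). \tag{3.1}$$

In this section we prove that $F\le\Pi$. Functions of the class $\mathcal V$ were used to study superattracting fixed points by Hubbard and Papadopol [7], and attraction rates in two variables are analysed in [4, 5]. We need an argument that applies in every dimension and assumes nothing about the nonlinear terms of $\phi$.

We recall the following compactness theorem [6, Theorem 4.1.9]. A sequence of plurisubharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence $v_i$ that converges in $L^1_{\rm loc}$ to a plurisubharmonic function $v$. In the second case

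$$\limsup v_i(w_i)\le v(w)\quad\text{whenever }w_i\to w. \tag{3.2}$$

We also use the fact that convergence in $L^1_{\rm loc}(\mathbb C^n)$ implies local convergence in measure on $\mathbb R^n$, and that $v$ is finite almost everywhere on $\mathbb R^n$. For $n=1$ this follows from the Riesz decomposition, because the Riesz measures converge weakly and $a\mapsto\log|\cdot-a|$ is continuous from $\mathbb C$ to $L^1$ of any bounded real interval. For $n>1$, the case $n=1$ and Fubini's theorem show that any subsequence has a further subsequence that converges to $v>-\infty$ almost everywhere on $\mathbb R\times\mathbb C^{n-1}$. By compactness it converges in $L^1_{\rm loc}$ on almost every slice $\{t\}\times\mathbb C^{n-1}$, and induction applies.

Now extend $\phi$ holomorphically. Choose $t_0>0$ and $K\ge1$ so that all the iterates $\phi^k$ are defined on the complex ball $\|x\|\le e^{-t_0}$, and satisfy $\|\phi^k\|\le1$ and $\|\phi^{k+2}\|\le K\|\phi^k\|^2$ there. If some iterate vanishes identically then $\bar s=0$, so we exclude this case. For $t\ge t_0$ put

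$$L_k(t)=-\log\max\{\|\phi^k(x)\|:\ x\in\mathbb C^n,\ \|x\|\le e^{-t}\}.$$

This function is nonnegative and increasing, and it is concave by Hadamard's three circles theorem. Its right derivative $d_k(t)$ decreases to the order of vanishing of $\phi^k$ at the origin. Hence

$$d_k(t)\ge2^{\lfloor k/2\rfloor},\qquad L_k(t)\ge(t-t_0)d_k(t),\qquad L_{k+2}(t)\ge2L_k(t)-\log K. \tag{3.3}$$

The next lemma implies that $\phi^k$ behaves like a homogeneous map at most scales, uniformly in $k$.

**Lemma 3.1.** *There are constants $j$, $T_0$ and $K_0$ such that $d_k(T/2)\le K_0\,d_k(3T)$ for all $k\ge j$ and $T\ge T_0$.*

**Proof.** The maximal rank of $D\phi^k$ is nonincreasing in $k$. We can therefore choose $j$ so that $\psi=\phi^j$ and $\psi\circ\phi^2$ have the same maximal rank $\ell\ge1$. Let $\tilde\psi$ consist of $\ell$ components of $\psi$ for which some $\ell\times\ell$ minor of $D(\tilde\psi\circ\phi^2)$ is not identically zero.

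Fix a direction in which the lowest order term of this minor does not vanish. For small $r=e^{-t}$, let $x$ be the point of norm $r/2$ in that direction, and let $\bar x=\phi^2(x)$. There is a constant $a\ge1$ such that the $\ell$th singular values of $D(\tilde\psi\circ\phi^2)(x)$ and $D\tilde\psi(\bar x)$ are both at least $\delta=r^a$. We claim that, for small $r$,

$$\|w-\bar x\|\le\delta^5\quad\Longrightarrow\quad\psi(w)=\psi(\phi^2(x'))\ \text{ for some }\|x'\|\le r. \tag{3.4}$$

To prove this, complete $\tilde\psi$ to a map $\Theta$ into $\mathbb C^n$ by appending the orthogonal projection onto the kernel of $D\tilde\psi(\bar x)$. Then $\|D\Theta(\bar x)^{-1}\|\le1/\delta$, and the first and second derivatives of $\Theta$ are bounded independently of $r$. By the inverse function theorem, $\Theta^{-1}$ exists on a ball about $\Theta(\bar x)$ of radius proportional to $\delta^2$, and its image contains a ball $\mathcal B$ about $\bar x$ of radius proportional to $\delta^2$. The map $\psi\circ\Theta^{-1}$ has rank at most $\ell$, and $\ell$ of its components are the first $\ell$ coordinates. It is therefore independent of the other coordinates, which means that $\tilde\psi$ determines $\psi$ on $\mathcal B$.

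By the same theorem, the image of the ball $\|x'-x\|\le\delta^3$ under $\tilde\psi\circ\phi^2$ contains the ball of radius $\delta^4/2$ about $\tilde\psi(\bar x)$. If $\|w-\bar x\|\le\delta^5$, it follows that $\tilde\psi(w)=\tilde\psi(\phi^2(x'))$ for such an $x'$. Both $w$ and $\phi^2(x')$ lie in $\mathcal B$, so (3.4) holds.

Let $k\ge j$, and define the concave function $\tilde L$ in the same way as $L_k$, but using balls centred at $\bar x$. In (3.4) we have $\phi^k(w)=\phi^{k+2}(x')$. Therefore

$$\tilde L(5at)\ge2L_k(t)-\log K.$$

Since $\|\bar x\|=O(r^2)$, inclusions of balls give $\tilde L(t+1)\ge L_k(t)$ and $\tilde L(t+2)\le L_k(t+3)\le L_k(t)+3d_k(t)$. Concavity then yields

$$\tilde L(5at)\le L_k(t)+15at\,d_k(t).$$

These two bounds show that $L_k(t)\le K_1t\,d_k(t)$ for all large $t$, where $K_1$ and the threshold for $t$ are independent of $k$. By (3.3), for large $T$,

$$d_k(T/2)\le4L_k(3T)/T\le12K_1d_k(3T).\qquad∎$$

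**Lemma 3.2.** $F(\Gamma)\le\Pi(\Gamma)$.

**Proof.** Let $P_t$ be the uniform distribution on the real ball of radius $e^{-t}$, and put

$$E_k=\{x:\ \|\phi^{k+1}(x)\|\ge\|\phi^k(x)\|/k\}.$$

Fix $\varepsilon>0$. We first show that there is an $R$ such that

$$P_t(E_k\cup E_{k+1})\le\Pi(\Gamma)+\varepsilon \tag{3.5}$$

whenever $k\ge R$, $t\ge t_0+R$ and

$$d_l(t-R)\le e^{1/R}d_l(t+R)\quad\text{for }l=k,\ k+1. \tag{3.6}$$

If not, there is a sequence of triples $(R,k,t)$, with $R\to\infty$, that satisfy these conditions and violate (3.5). For $l=k$, and separately for $l=k+1$, consider

$$v_{l,t}(x)=\frac{\log\|\phi^l(e^{-t}x)\|+L_l(t)}{d_l(t)}.$$

By (3.6), the maximum of $v_{l,t}$ on the centred complex ball of any fixed radius $r$ tends to $\log r$. After passing to a subsequence, $v_{l,t}$ therefore converges in $L^1_{\rm loc}(\mathbb C^n)$, and almost everywhere on $\mathbb R^n$, to a plurisubharmonic function $v$ with $v(x)\le\log\|x\|$. The function $\lambda\mapsto v(\lambda x)-\log|\lambda|$ is subharmonic and bounded above on $\mathbb C\setminus\{0\}$, so it is constant. Thus $v\in\mathcal V$.

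If $e^{-t}x\in E_l$, then

$$v_{l,t}\big(e^t\phi(e^{-t}x)\big)\ge v_{l,t}(x)-(\log l)/d_l(t).$$

Here $e^t\phi(e^{-t}x)\to Nx$, and the last term tends to zero by (3.3). By (3.2), almost every real $x$ for which this happens infinitely often satisfies $v(Nx)\ge v(x)$. Hence $\limsup P_t(E_l)\le\Pi(\Gamma)$ for each of the two choices of $l$. Because (3.5) fails, both $P_t(E_k)$ and $P_t(E_{k+1})$ eventually exceed $\varepsilon/2$.

On the other hand, $v$ is finite almost everywhere and $d_l(t)/L_l(t)\to0$. Thus $-\log\|\phi^l\|/L_l(t)$ tends to one in $P_t$-probability. So $E_l$ contains points $x$ with $\|x\|\le e^{-t}$ at which

$$L_{l+1}(t)\le-\log\|\phi^{l+1}(x)\|\le-\log\|\phi^l(x)\|+\log l=(1+o(1))L_l(t).$$

Using both values of $l$, we get $L_{k+2}(t)\le(1+o(1))L_k(t)$. This contradicts (3.3), so the required $R$ exists.

For $T\ge\max(T_0,2R)$ and $l\ge j$, the monotonicity of $d_l$ and Lemma 3.1 give

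$$\int_T^{2T}\log\frac{d_l(t-R)}{d_l(t+R)}\,dt\le2R\log\frac{d_l(T-R)}{d_l(2T+R)}\le2R\log K_0.$$

Hence (3.6) fails on a subset of $[T,2T]$ of length at most $4R^2\log K_0$, for every $k\ge j$. Each slow point belongs to $E_k\cup E_{k+1}$ for all large $k$. For large $T$, Fatou's lemma now gives

$$\int_T^{2T}s(e^{-t})\,dt\le\liminf_{k\to\infty}\int_T^{2T}P_t(E_k\cup E_{k+1})\,dt\le(\Pi(\Gamma)+\varepsilon)T+4R^2\log K_0.$$

Summing over dyadic intervals, we obtain $\bar s\le\Pi(\Gamma)+\varepsilon$. ∎

## 4. Evaluation of the bound

We need two properties of the class $\mathcal V$. The first is a form of Pólya's inequality for the sublevel sets of a monic polynomial [10].

**Lemma 4.1.** *Let $v\in\mathcal V$, $x,w\in\mathbb R^n$, $v(w)>-\infty$ and $\alpha\in\mathbb R$. Then*

(i) *the set of real $t$ with $v(x+tw)\le\alpha$ has length at most $4e^{\alpha-v(w)}$;*

(ii) *the set of $u\ge0$ with both $v(x+\sqrt u\,w)\le\alpha$ and $v(x-\sqrt u\,w)\le\alpha$ has length at most $4e^{2(\alpha-v(w))}$.*

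**Proof.** Let $E$ be a compact subset of the set in (i), with positive logarithmic capacity. The Green function $G\ge0$ of its complement satisfies $G(t)=\log|t|-\log\operatorname{cap}E+o(1)$ at infinity. The function

$$v(x+tw)-G(t)=v(w+x/t)+\log|t|-G(t)$$

is subharmonic outside $E$, including at $t=\infty$, where its value is $v(w)+\log\operatorname{cap}E$. Its upper limits at points of $E$ are at most $\alpha$. The maximum principle gives $\operatorname{cap}E\le e^{\alpha-v(w)}$.

The length of a compact real set is at most four times its capacity, which proves (i). The inverse image of a compact set $E'$ under $t\mapsto t^2$ has capacity $(\operatorname{cap}E')^{1/2}$, which then proves (ii). For these properties of capacity see [12, Chapter 5]. ∎

The second property is stability under noise. Its proof adapts the rotation argument that Kane [8] used for the signs of polynomials.

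**Lemma 4.2.** *Let $X$ and $X'$ be jointly normal, with mean zero and the same nonsingular diagonal covariance matrix. Suppose that the pairs $(X_j,X_j')$ are independent, with correlations in $[\cos\theta,1]$, where $0\le\theta\le\pi/2$. Then ${\rm E}\,[v(X)-v(X')]^2\le\pi\theta$ for all $v\in\mathcal V$.*

**Proof.** By scaling the coordinates we may take the covariance matrix to be $I$. Let $\xi'$ be an independent copy of $\xi$, and put $\xi(t)=\xi\cos t+\xi'\sin t$ and $a=(\xi+i\xi')/2$. By homogeneity, $v(\xi(t))=V(e^{2it})$, where $V(\lambda)=v(a+\lambda\bar a)$.

Almost surely $V$ is subharmonic, is not identically $-\infty$, and is at most $\log(1+|\lambda|)$ plus a constant. Hence, up to an additive constant, it is the integral of $\log|\lambda-\lambda'|-\log(1+|\lambda'|)$ with respect to a positive measure in $\lambda'$ of mass at most one. Its $k$th Fourier coefficient on the unit circle therefore has modulus at most $1/(2|k|)$ for $k\ne0$. Parseval's identity gives

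$$\frac1\pi\int_0^\pi[v(\xi(t+\theta))-v(\xi(t))]^2dt\le\sum_{k\ne0}\frac{\sin^2k\theta}{k^2}=\theta(\pi-\theta).$$

The law of $(\xi(t),\xi(t+\theta))$ does not depend on $t$. Taking expectations thus proves the lemma when all correlations equal $\cos\theta$. The case $\theta=\pi/2$ also shows that $v(\xi)$ is square integrable.

For general correlations $r_j$, expansion in orthonormal Hermite polynomials gives

$${\rm E}\,[v(X)-v(X')]^2=2\sum_\nu\hat v_\nu^2\Big(1-\prod_jr_j^{\nu_j}\Big).$$

This does not decrease when every $r_j$ is replaced by $\cos\theta$. ∎

If $v\equiv-\infty$ on the complex range of $N$, then the probability in (3.1) is zero. We may therefore assume from now on that $v(N\xi)$ is almost surely finite.

**Lemma 4.3.** *If $\sigma\to0$ and $\rho\to\rho_0<\infty$, then $\limsup\Pi(\Gamma)\le\operatorname{erf}\rho_0$.*

**Proof.** Fix $0<\varepsilon<1$ and $U>0$. The terms $o(1)$ below are uniform in $v\in\mathcal V$. Choose $\alpha$ such that

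$$\Pr(v(N\xi)>\alpha)\le\varepsilon\le\Pr(v(N\xi)\ge\alpha),$$

and put $S=\{x\in\mathbb R^n:v(x)\le\alpha\}$. Then

$$\Pr(v(\xi)\le v(N\xi))\le\Pr(\xi\in S)+\varepsilon. \tag{4.1}$$

Let $X,w,w'$ be independent, where $w$ and $w'$ have the law of $N\xi$, and $X$ is centred normal with covariance $I-UNN^{\rm T}$. For $0\le u\le2U$ put $X(u)=X+\sqrt u\,w'$. Lemma 4.2 applies to each of the pairs $(X(u),X\pm\sqrt u\,w)$, with $\cos\theta=(1-U\sigma^2)/(1+U\sigma^2)$, so $\theta\to0$.

The event $\mathcal G=\{v(w)\ge\alpha\}$ is independent of $X(u)$. Chebyshev's inequality therefore gives

$$\Pr(\mathcal G)\Pr\big(v(X(u))\le\alpha+\varepsilon\big)\le\Pr\Big(\mathcal G\text{ and }\max_\pm v(X\pm\sqrt u\,w)\le\alpha+2\varepsilon\Big)+\frac{2\pi\theta}{\varepsilon^2}.$$

We integrate over $u$, apply Lemma 4.1(ii), and divide by $\Pr(\mathcal G)\ge\varepsilon$. The result is

$$\int_0^{2U}\Pr\big(v(X(u))\le\alpha+\varepsilon\big)\,du\le4e^{4\varepsilon}+o(1).$$

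For $|u|\le U$ let $\mu_u$ be the law of $(1+u\tau)^{-1/2}X(U+u)$. In particular, $\mu_0$ is the law of $\xi$. By homogeneity the scalar factor changes $v$ by $O(\sigma^2)$. Hence

$$\int_{-U}^U\mu_u(S)\,du\le4e^{4\varepsilon}+o(1). \tag{4.2}$$

Let $a_j$ be the diagonal entries of $NN^{\rm T}-\tau I$, so that $|a_j|\le\sigma^2$ and $\sum a_j^2=\rho^2$. The covariance of $\mu_u$ is diagonal with entries $1+u'a_j$, where $u'=u/(1+u\tau)$. Consequently

$$\log\frac{d\mu_u}{d\mu_0}(\xi)=\frac12\sum_j\Big[\frac{u'a_j\xi_j^2}{1+u'a_j}-\log(1+u'a_j)\Big]=\frac{uQ}2-\frac{u^2\rho^2}4+\Delta_u,$$

where now $Q=\sum a_j(\xi_j^2-1)$, and $\Delta_u\to0$ in mean square, uniformly for $|u|\le U$. Also $Q$ converges in law to a centred normal variable $Q_0$ of variance $2\rho_0^2$.

Put $\Lambda=\int_{-U}^U(d\mu_u/d\mu_0)(\xi)\,du$. Since $e^{\Delta_u}\ge1-|\Delta_u|$, we have

$$\Lambda\ge\int_{-U}^Ue^{uQ/2-u^2\rho^2/4}du-e^{U|Q|/2}\int_{-U}^U|\Delta_u|\,du,$$

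and the last term tends to zero in probability. As in the Neyman–Pearson lemma, every $\kappa>0$ satisfies

$$1_S(\xi)\le\kappa\Lambda1_S(\xi)+(1-\kappa\Lambda)_+.$$

We take expectations and use (4.1) and (4.2). Passing to the limit, and then letting $\varepsilon\to0$ and $U\to\infty$, we obtain

$$\limsup\Pi(\Gamma)\le4\kappa+{\rm E}\Big(1-\kappa\int_{-\infty}^\infty e^{uQ_0/2-u^2\rho_0^2/4}du\Big)_+. \tag{4.3}$$

If $\rho_0=0$, the integral is infinite, and we let $\kappa\to0$. Otherwise the integral is $1/(\rho_0^2\chi(Q_0))$, where $\chi$ is the density of $Q_0$. For $\kappa=\rho_0^2\chi(2\rho_0^2)$, the right hand side of (4.3) becomes

$$4\kappa+\int_{-2\rho_0^2}^{2\rho_0^2}[\chi(t)-\chi(2\rho_0^2)]\,dt=\Pr(|Q_0|\le2\rho_0^2)=\operatorname{erf}\rho_0.\qquad∎$$

**Proof of the Theorem.** (a) It suffices to show that $F(\Gamma)-\operatorname{erf}\rho\to0$ along every sequence with $\sigma\to0$ and $\rho\to\rho_0\in[0,\infty]$. For finite $\rho_0$ this follows from (2.8) and Lemmas 3.2 and 4.3. For infinite $\rho_0$ it follows from (2.9).

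(b) Write $\xi=(y,z)$, and condition on $y$ and on the part of $z$ orthogonal to $\Gamma y$. Then $w=N\xi$ is fixed, and $\xi=x+\gamma w/\|w\|$, where $x$ is fixed and $\gamma$ is standard normal. By Lemma 4.1(i), the inequality $v(\xi)\le v(w)$ confines $\gamma$ to a set of length at most $4\|\Gamma y\|$. Among such sets the centred interval has the greatest probability. Hence

$$\Pi(\Gamma)\le\Pr(|\gamma|\le2\|\Gamma y\|),$$

where $\gamma$ is independent of $y$. For rank one this probability is $(2/\pi)\arctan2\sigma$, so Lemma 3.2 and (2.6) give (b).

(c) Let $\xi'$ be an independent copy of $\xi$, let $t$ be independent and uniform on $[-4,4]$, and put $X=\xi+tN\xi'$. Then $NX=N\xi$. By symmetry, $v(N\xi')\ge v(N\xi)$ with probability at least $1/2$. In that event Lemma 4.1(i) shows that $v(X)\le v(NX)$ for at most half of the values of $t$. Hence, for some fixed $|t|\le4$, the centred normal law $\mu$ with covariance $I+t^2NN^{\rm T}$ gives mass at least $1/4$ to the set $S'=\{x:v(x)>v(Nx)\}$.

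By (1.6), the relative entropy of $\mu$ with respect to the law of $\xi$ is

$$\tfrac12\sum_j[t^2\sigma_j^2-\log(1+t^2\sigma_j^2)]\le\tfrac14t^4\sum_j\sigma_j^4\le128\rho^2.$$

Relative entropy does not increase when we record only membership of $S'$. Thus

$$\mu(S')\log\frac1{\Pr(\xi\in S')}\le128\rho^2+\log2,$$

which gives $\Pr(\xi\in S')\ge e^{-512\rho^2}/16$. The inequality in (c) now follows from Lemma 3.2. Together with (2.9), it shows that $F\to1$ if and only if $\rho\to\infty$.

Finally, $\rho\to0$ implies $\sigma\to0$ by (1.6), and $F\to0$ implies $\sigma\to0$ by (2.6). Part (a) therefore shows that $F\to0$ if and only if $\rho\to0$. ∎

## 5. Remarks

The example can be made very well conditioned. Adding $\frac12\|c(x)\|^2$ to the objective in (2.1) leaves $Z^{\rm T}g$ unchanged, and hence also the iterates; this is the argument of [14, Lemma 3.1]. The new Hessian satisfies $\|W^*-I\|_2=\sigma$. Taking $n=2m$ and $\Gamma=m^{-1/8}I$, we obtain problems for which $\|W^*-I\|_2\to0$ while $\liminf_{r\to0}s(r)\to1$ as $m\to\infty$. The radius below which this behaviour is guaranteed depends on the problem.

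Sections 3 and 4 use only that $\phi$ is analytic and that its derivative has the block form (1.3). The upper bounds therefore hold for every analytic fixed-point iteration with such a derivative.

The lower bounds of Section 2 apply to $\liminf_{r\to0}s(r)$. The upper bounds have been proved only for the average (1.4), so they allow exceptional radii when $s(r)$ has no limit. They concern the alternating behaviour observed in [14], and do not count runs that fail to be Q-superlinear through slow steps in some other pattern. Nor do they cover nonanalytic problems or quasi-Newton matrices $B_k$ that depend on earlier iterates. The exact value of $F(\Gamma)$ for a fixed matrix of rank at least two remains to be found.
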